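# Subsampling for Ridge Regression Before the Ridge Parameter Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Good subsampling probabilities for ridge regression depend on the ridge parameter, which is often tuned only after the subsample is drawn. We determine the factor by which the asymptotic error must exceed the minimax error for a known parameter when one distribution has to serve every parameter. With $p$ predictors and probabilities based on the design alone, the factor has order $p$ for the coefficients and $\log p$ for the ridge objective. The responses give no worst-case advantage when the parameter is known, but here they reduce the factor exponentially. For a fixed coefficient of determination $R^2$, the optimal factors are asymptotic to $c\log^2p$ and $c(\log\log p)^2$, where $c=\pi^{-2}\log\{1/(1-R^2)\}$. We give explicit probabilities attaining them and find the optimal order for every condition number and every $R^2$. We also prove a finite-sample bound that allows the parameter to be chosen from the subsample.

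## 1 Introduction

Let $X$ be an $n\times p$ design matrix with rows $x_i^\top$, and let $y$ be a response vector. Ridge regression (Hoerl and Kennard, 1970) minimizes
$$L_\lambda(\beta)=\|y-X\beta\|^2+\lambda\|\beta\|^2 .$$
With $A_\lambda=X^\top X+\lambda I$, the minimizer is $\hat\beta(\lambda)=A_\lambda^{-1}X^\top y$. We denote the minimum by $f(\lambda)$.

When $n$ is large, one can fit the model to $r$ sampled and reweighted rows. Ma, Mahoney and Yu (2015) and Wang, Zhu and Ma (2018) studied the choice of probabilities for unpenalized models. Dereziński et al. (2019) treated least squares with worst-case responses. For ridge regression the standard probabilities are proportional to ridge leverage scores (Alaoui and Mahoney, 2015). The standard relative error of a sketch is the effective dimension divided by $r$ (Avron, Clarkson and Woodruff, 2017). Ma, Li and Drineas (2026) mix ridge leverage scores with residual-based probabilities for column sampling. These sampling rules take $\lambda$ as given. Rudi et al. (2018) handle a sequence of values of $\lambda$, with a different sample for each.

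Chen and Zhang (2022) met the resulting circularity. Their optimal probabilities involve $\lambda$, but they want to select $\lambda$ on the subsample. They replace the ridge leverage scores by their average and obtain the rule $\pi_i\propto\|x_i\|$, which is free of $\lambda$. We ask how much the *best* rule that is free of $\lambda$ must lose.

The existing remedies are to average probabilities over the candidate models (Mahendran, Thompson and McGree, 2023) or to take their normalized supremum, as in sensitivity sampling (Langberg and Schulman, 2010). We show that the supremum is optimal if only the design is used, and that one can do exponentially better with the responses. Let $R^2$ be the uncentered coefficient of determination of least squares, and put $S=\log\{1/(1-R^2)\}$. For fixed $S>0$ and large $p$, the optimal worst-case factors are as follows.

| Error | $\lambda$ known | $\lambda$ unknown, rule uses $X$ | $\lambda$ unknown, rule uses $(X,y)$ |
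|---|---|---|---|
| Coefficients | $1$ | $\Theta(p)$ | $(1+o(1))\,\pi^{-2}S\log^2p$ |
| Objective | $1$ | $\Theta(\log p)$ | $(1+o(1))\,\pi^{-2}S(\log\log p)^2$ |

The squared logarithm is that of the Rademacher–Menshov inequality for orthogonal series; see Chobanyan, Levental and Salehi (2006). Its link to triangular and Hilbert matrices, and the constant $1/\pi$, are classical (Kwapień and Pełczyński, 1970; Mathias, 1993). The square-root factorization that we use appears in Fichtenberger, Henzinger and Upadhyay (2023) and, for decaying sums, in Henzinger, Upadhyay and Upadhyay (2024). Our contribution is to show that this inequality governs the subsampling problem from both sides, and to identify the number of terms to which it applies.

Our lower bounds concern independent draws with inverse probability weights. They do not apply to projections that mix rows, or to deterministic coresets such as those of Kacham and Woodruff (2020). The paper is theoretical and reports no experiments.

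Section 2 defines the criterion and proves the matching bounds. Section 3 gives the algorithm and its finite-sample guarantee.

## 2 Methodology

### 2.1 Subsampling framework

The data are fixed, $X$ has full column rank, and $y$ is not in its column space. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. Probabilities are written $\boldsymbol\pi=(\pi_i)$, while a plain $\pi$ is $3.14\ldots$.

Let $s_1\ge\dots\ge s_p$ be the eigenvalues of $X^\top X$, and let $u_k$ be the corresponding left singular vectors of $X$. Put $z_k=u_k^\top y$ and $\phi_k(\lambda)=\lambda/(\lambda+s_k)$. The residual $e(\lambda)=y-X\hat\beta(\lambda)$ and the minimum satisfy
$$e(\lambda)=e(0)+\sum_k\phi_k(\lambda)z_ku_k,\qquad f(\lambda)=\|e(0)\|^2+\sum_k\phi_k(\lambda)z_k^2. \tag{2.1}$$
These formulas extend to $\lambda=\infty$, and $S=\log\{f(\infty)/f(0)\}$. Since each $\phi_k$ increases from $0$ to $1$,
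$$\|e(\lambda)\|^2\le f(\lambda),\qquad \|e(\lambda)-e(\mu)\|^2\le f(\lambda)-f(\mu)\quad(\mu\le\lambda). \tag{2.2}$$

We consider the following procedure.

*Step 1.* Choose $\boldsymbol\pi$ and draw $r$ indices independently from it. Let $K_i$ count the draws of $i$, and let $W=\operatorname{diag}\{K_i/(r\pi_i)\}$.

*Step 2.* For any requested $\lambda$, return $\tilde\beta(\lambda)=(X^\top WX+\lambda I)^{-1}X^\top Wy$.

We require $\pi_i>0$ unless $x_i=0$. Zero rows do not affect the estimator, and their terms in variance formulas are read as zero.

The normal equation $X^\top e(\lambda)=\lambda\hat\beta(\lambda)$ gives
$$\tilde\beta(\lambda)-\hat\beta(\lambda)=(X^\top WX+\lambda I)^{-1}X^\top(W-I)e(\lambda). \tag{2.3}$$
Hence $\sqrt r(\tilde\beta-\hat\beta)$ has a centered normal limit as $r\to\infty$, as in Theorem 1 of Chen and Zhang (2022). For $a\in\{1,2\}$, define
$$V_a(\lambda,\boldsymbol\pi)=\sum_i\frac{e_i(\lambda)^2\,x_i^\top A_\lambda^{-a}x_i}{\pi_i}-\lambda^2\hat\beta(\lambda)^\top A_\lambda^{-a}\hat\beta(\lambda). \tag{2.4}$$
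This is the sum of the coordinate variances of $A_\lambda^{-a/2}x_ie_i(\lambda)/\pi_i$ when $i\sim\boldsymbol\pi$. Thus $V_2/r$ is the asymptotic mean squared error of the coefficients, and $V_1/r$ is the asymptotic mean of $L_\lambda(\tilde\beta(\lambda))-f(\lambda)$.

### 2.2 Unknown ridge parameter

One might first ask for a single distribution that competes, at every $\lambda$, with the optimum for the given data. The usual criterion is the sum in (2.4) with $a=2$. Write it as $\sum_i\gamma_i(\lambda)/\pi_i$. Its infimum over $\boldsymbol\pi$ is $(\sum_i\sqrt{\gamma_i(\lambda)})^2$.

**Proposition 1.** *The supremum over data with $p$ predictors of*
$$\inf_{\boldsymbol\pi}\ \sup_{\lambda>0:\,\gamma(\lambda)\ne0}\ \frac{\sum_i\gamma_i(\lambda)/\pi_i}{(\sum_i\sqrt{\gamma_i(\lambda)})^2}$$
*lies between $p$ and $4p$. The lower bound holds even when $X^\top y=0$.*

*Proof.* Multiplying $\gamma_i(\lambda)$ by $\prod_k(\lambda+s_k)^4$ gives a polynomial of degree at most $4p-2$. So the vectors $\gamma(\lambda)$ span at most $4p-1$ dimensions. Rescale each to have $\sum_i\sqrt{\gamma_i}=1$, and let $\mathcal C$ be their closed convex hull. By Sion's minimax theorem, the displayed quantity equals $\max_{\gamma\in\mathcal C}(\sum_i\sqrt{\gamma_i})^2$. By Carathéodory's theorem, each $\gamma\in\mathcal C$ is a convex combination of $4p$ normalized vectors, with weights $\nu_t$. Therefore $\sum_i\sqrt{\gamma_i}\le\sum_t\sqrt{\nu_t}\le\sqrt{4p}$.

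For the lower bound, take $p$ pairs of rows. Both rows of pair $k$ equal $\sqrt{\rho^k/2}$ times the $k$th coordinate vector, and their responses are $1$ and $-1$. At $\lambda=\rho^k$, pair $k$ carries a fraction $1-o(1)$ of $\sum_i\sqrt{\gamma_i}$ as $\rho\to\infty$. Some pair has probability at most $1/p$, which makes the ratio at least $p-o(1)$. ∎

The pointwise optimum therefore cannot be tracked closely. We compare instead with the minimax error for known $\lambda$. Put
$$d_a(\lambda)=\sum_k\frac{s_k}{(s_k+\lambda)^a},\qquad q_i(\lambda)=\frac{x_i^\top A_\lambda^{-a}x_i}{d_a(\lambda)} .$$
Then $q(\lambda)$ is a probability vector. For $a=1$ it is the ridge leverage distribution, and $d_1$ is the effective dimension. By (2.4),
$$V_a(\lambda,\boldsymbol\pi)\le d_a(\lambda)\sum_i\frac{q_i(\lambda)e_i(\lambda)^2}{\pi_i}, \tag{2.5}$$
with equality when $X^\top y=0$.

For known $\lambda$, the choice $\boldsymbol\pi=q(\lambda)$ gives $V_a\le d_a(\lambda)f(\lambda)$ for every $y$. Call a design *paired* if its rows come in identical pairs. On a paired design, take $y_i=\pm\sqrt{q_i(\lambda)}$, with opposite signs within each pair. Then every $\boldsymbol\pi$ has $V_a=d_a\sum_iq_i^2/\pi_i\ge d_a=d_af$. So $d_af$ is the exact minimax error, whether or not the rule sees $y$. Our criterion is
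$$\Gamma_a(\boldsymbol\pi)=\sup_{\lambda>0}\frac{V_a(\lambda,\boldsymbol\pi)}{d_a(\lambda)f(\lambda)} .$$

For the rule $\pi_i\propto\|x_i\|$, this ratio is unbounded already when $p=1$. Take two rows equal to $1$ with responses $\pm1$, and $N$ rows equal to $N^{-1/2}$ with response $0$. Then $\Gamma_a=(2+\sqrt N)/3$.

The next two subsections determine how small $\Gamma_a$ can be made, first from $X$ alone and then from $(X,y)$. For $s_1/s_p\le\kappa$, the answers depend on
$$m_1=\log\min\{p,\kappa\},\qquad m_2=\min\{p,\log\kappa\}.$$

### 2.3 Subsampling from the design alone

Call $\bar q$ an *envelope* if $\bar q_i\ge q_i(\lambda)$ for all $i$ and $\lambda$. Its *mass* is $T=\sum_i\bar q_i\ge1$. The smallest possible mass is $T_0=\sum_i\sup_\lambda q_i(\lambda)$.

Let $w_k(\lambda)=s_k(s_k+\lambda)^{-a}/d_a(\lambda)$, so that $q_i(\lambda)=\sum_ku_{ki}^2w_k(\lambda)$. One explicit envelope is
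$$\bar q_i=\sum_ku_{ki}^2\sup_\lambda w_k(\lambda). \tag{2.6}$$

**Theorem 1.**

1. *For any envelope, $\pi_i=\bar q_i/T$ gives $\Gamma_a\le T$ for every $y$.*
2. *On a paired design, every $\boldsymbol\pi$ has $\Gamma_a\ge T_0$ for some $y$ with $X^\top y=0$.*
3. *The envelope (2.6) has mass $T\le\min\{p,\,3+m_a\}$.*

*Proof.* Part 1 follows from (2.2) and (2.5).

For part 2, some pair $\{i,i'\}$ of nonzero rows satisfies $2\sup_\lambda q_i(\lambda)\ge T_0(\pi_i+\pi_{i'})$. Let $y$ equal $\pm2^{-1/2}$ on this pair and zero elsewhere. Then
$$\frac{V_a}{d_af}=\frac{q_i(\lambda)}2\left(\frac1{\pi_i}+\frac1{\pi_{i'}}\right)\ge\frac{2q_i(\lambda)}{\pi_i+\pi_{i'}} .$$

For part 3, we have $T=\sum_k\sup w_k\le p$. Suppose that on an interval with endpoint $\lambda_*$ we can write $w_k=g_k/g$, where $g=\sum_kg_k$ and each $g_k>0$ is nondecreasing as $\lambda$ moves away from $\lambda_*$. In that direction $dw_k\le dg_k/g$, so
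$$\sum_k\sup\{w_k(\lambda)-w_k(\lambda_*)\}\le\log\frac{\sup g}{g(\lambda_*)} . \tag{2.7}$$
Apply this to $g_k=s_k\{(s+\lambda)/(s_k+\lambda)\}^a$, once with $(s,\lambda_*)=(s_p,0)$ and once with $(s,\lambda_*)=(s_1,\infty)$. The two ratios on the right have product $(s_1/s_p)^a$. Hence $T\le1+(a/2)\log\kappa$.

For $a=1$ we may also take $\lambda_*=s_1$. To its left use $g_k=s_k/(s_k+\lambda)$, for which the ratio is at most $2p$. To its right use $g_k=\lambda s_k/(s_k+\lambda)$, for which it is at most $2$. This gives $T\le1+\log(4p)$. ∎

### 2.4 Optimal subsampling

With the responses available, we can favor rows whose residual is large somewhere on the ridge path. The following lemma bounds the total weight that this requires.

**Lemma 1.** *Let $0=\lambda_0\le\dots\le\lambda_J=\infty$, and suppose $F_j=F_0\exp(j\sigma)\ge f(\lambda_j)$ for all $j$, where $\sigma\ge0$. Put*
$$M_i=\max_{0\le j\le J}\frac{e_i(\lambda_j)^2}{F_j},\qquad M=\sum_iM_i,\qquad G=1+\frac1\pi\sum_{t=1}^{J-1}\frac{\exp(-t\sigma)}t .$$
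*Then $\sqrt M\le1+G\sqrt S$.*

*Proof.* Let $b_t=\binom{2t}t4^{-t}$ be the Taylor coefficients of $(1-x)^{-1/2}$. Put $c_t=b_t\exp(-t\sigma/2)$ for $t\ge0$ and $c_t=0$ for $t<0$. Since $b_t^2\le1/(\pi t)$ for $t\ge1$, we have $\sum_{t<J}c_t^2\le G$. Squaring the series gives
$$\sum_{t=1}^Jc_{j-t}c_{t-l}=\mathbf 1\{l\le j\}\sqrt{F_l/F_j}\qquad(1\le j,l\le J).$$
Define vectors $\zeta_t=\sum_{l=1}^Jc_{t-l}F_l^{-1/2}\{e(\lambda_l)-e(\lambda_{l-1})\}$ for $1\le t\le J$. Then
$$\frac{e(\lambda_j)-e(0)}{\sqrt{F_j}}=\sum_tc_{j-t}\zeta_t .$$
By Cauchy–Schwarz, $\sqrt{M_i}\le|e_i(0)|/\sqrt{F_0}+(G\sum_t\zeta_{ti}^2)^{1/2}$. The triangle inequality in $\mathbb R^n$ then gives $\sqrt M\le1+(G\sum_t\|\zeta_t\|^2)^{1/2}$.

The numbers $\eta_{kl}=\phi_k(\lambda_l)-\phi_k(\lambda_{l-1})$ are nonnegative and sum to one over $l$. By (2.1) and Jensen's inequality,
$$\begin{aligned}
\sum_t\|\zeta_t\|^2&=\sum_kz_k^2\sum_t\Big(\sum_l\eta_{kl}\frac{c_{t-l}}{\sqrt{F_l}}\Big)^2
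\le G\sum_l\frac{\sum_kz_k^2\eta_{kl}}{F_l}\\
&\le G\sum_l\frac{f(\lambda_l)-f(\lambda_{l-1})}{f(\lambda_l)}\le GS .
\end{aligned}$$
This proves the lemma. ∎

The lemma costs a factor of order $\log^2J$. It is enough to use about $T$ grid points, because the envelope can absorb the change in the residual between them.

Suppose $S>0$. Choose the grid so that $f(\lambda_j)=F_j=f(0)\exp(jS/J)$, and set
$$\pi_i=(1-\theta)\frac{M_i}M+\theta\frac{\bar q_i}T . \tag{2.8}$$

**Theorem 2.** *For any envelope, take $J=\lceil T\rceil$ and $\theta=\sqrt S/\{1+(G+1)\sqrt S\}$. Then (2.8) satisfies*
$$\Gamma_a(\boldsymbol\pi)\le\left[1+\sqrt S\left\{3+\frac1\pi\log\Big(1+\frac T{1+S}\Big)\right\}\right]^2 .$$

*Proof.* Let $\lambda_j\le\lambda\le\lambda_{j+1}$ and $D=e(\lambda)-e(\lambda_j)$. By (2.2),
$$\|D\|^2\le\{1-\exp(-S/J)\}f(\lambda)\le Sf(\lambda)/T .$$
The inequality $(x+x')^2/(v+v')\le x^2/v+x'^2/v'$ gives
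$$\frac{e_i(\lambda)^2}{\pi_i}\le\frac{MF_j}{1-\theta}+\frac{TD_i^2}{\theta\bar q_i}. \tag{2.9}$$
Multiply by $q_i(\lambda)$ and sum over $i$. Using (2.5), $F_j\le f(\lambda)$ and Lemma 1, we get
$$\Gamma_a\le\frac{(1+G\sqrt S)^2}{1-\theta}+\frac S\theta=\{1+(G+1)\sqrt S\}^2 .$$
The sum in the definition of $G$ is at most $1+\log J$. It is also at most $-\log\{1-\exp(-S/J)\}\le\log(1+J/S)$. Use the first bound when $S\le1$ and the second when $S>1$. As $J\le2T$, both give $G\le2+\pi^{-1}\log\{1+T/(1+S)\}$. ∎

We now construct data on which this bound cannot be improved. One set of columns makes the residual peak on a different group of rows at each of $m$ values of $\lambda$. A second set concentrates $q(\lambda)$ on the same group at the same value.

**Lemma 2.** *Let $m\ge1$ and $0<S\le m$, and let $\rho$ be an integer exceeding a suitable absolute constant. There are data with $\log\{f(\infty)/f(0)\}=S$ and condition number below $\rho^{2m}$ on which every $\boldsymbol\pi$ satisfies*
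$$\Gamma_a(\boldsymbol\pi)\ge\Big(1-\frac C\rho\Big)\frac{m\{1-\exp(-S/m)\}}{\pi^2}\,\max\Big\{2,\ \log\frac m{1+S}-2\Big\}^2 .$$
*The design has $2m$ columns if $a=2$, and at most $\rho^{2m}$ columns if $a=1$.*

*Proof.* **Construction.** The $m\times m$ matrix
$$O_{jl}=\frac1{m\sin\{\pi(j-l+1/2)/m\}}$$
is orthogonal. Indeed, let $v_t\in\mathbb C^m$ have entries $m^{-1/2}\exp[2\pi\mathrm it\{k-(m+1)/2\}/m]$ for $1\le k\le m$. Both $(v_j)_{j=1}^m$ and $(v_{l-1/2})_{l=1}^m$ are orthonormal bases, and their inner products are $(-1)^{j-l}O_{jl}$. For $l\le j$ we have $O_{jl}\ge1/\{\pi(j-l+1/2)\}$.

The rows consist of one extra row and groups $I_1,\dots,I_m$. Group $j$ has $n_j$ pairs of rows, where $n_j=1$ if $a=2$ and $n_j=\rho^{m+1-j}$ if $a=1$. Let $\chi_j$ be the indicator vector of $I_j$ divided by $\sqrt{2n_j}$. The columns of $X$ are of two kinds.

- For $1\le l\le m$, a *signal* column has direction $u_l=\sum_jO_{jl}\chi_j$ and squared length $\rho^{2l-1}$.
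- For each pair in $I_j$, a *probe* column has opposite entries on that pair, zeros elsewhere, and squared length $\mu_j=\rho^{2j}$.

The columns are orthogonal, and their number and condition number are as claimed. Put $\sigma=S/m\le1$ and $F_l=\exp(l\sigma)$, and let $z_l=\sqrt{F_l-F_{l-1}}$. Let $y$ be $\sum_lz_lu_l$ plus the indicator of the extra row. Then $f(0)=1$ and $f(\infty)=\exp(S)$.

**The residual at $\lambda=\mu_j$.** The factor $\phi_l$ of signal column $l$ is at least $1-1/\rho$ for $l\le j$, and at most $\rho^{-(l-j)}$ for $l>j$. Also $z_l=z_j\exp\{\sigma(l-j)/2\}$. Hence
$$f(\mu_j)\le(1+C/\rho)F_j . \tag{2.10}$$
On $I_j$ the residual is the constant $E_j/\sqrt{2n_j}$, where $E_j=\sum_lO_{jl}z_l\phi_l$. The terms with $l>j$ total at most $Cz_j/\rho$ in absolute value. Therefore
$$E_j\ge\Big(1-\frac C\rho\Big)\frac{z_jQ_j}\pi,\qquad Q_j=\sum_{t=0}^{j-1}\frac{\exp(-\sigma t/2)}{t+1/2}\ge2. \tag{2.11}$$

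**The normalization at $\lambda=\mu_j$.** The probes of group $j$ contribute $\omega_j=n_j\mu_j(2\mu_j)^{-a}$ to $d_a(\mu_j)$. If $a=2$, the other columns contribute at most $2/\{(\rho-1)\mu_j\}$ in total. If $a=1$, the probes of group $k\ne j$ contribute at most $n_j\rho^{-|k-j|}$, and signal column $l$ contributes at most $1/\rho$ times as much as the probes of group $l$. In both cases
$$d_a(\mu_j)\le(1+C/\rho)\,\omega_j . \tag{2.12}$$

**The variance.** Since $V_a$ is a sum of coordinate variances, we may keep only the probe coordinates of group $j$. These have mean zero, because the residual is constant on each pair. With $P_j=\sum_{i\in I_j}\pi_i$,
$$V_a(\mu_j,\boldsymbol\pi)\ge\frac{\omega_jE_j^2}{(2n_j)^2}\sum_{i\in I_j}\frac1{\pi_i}\ge\frac{\omega_jE_j^2}{P_j}.$$
Combining this with (2.10)–(2.12) and $z_j^2/F_j=1-\exp(-\sigma)$ gives
$$P_j\,\Gamma_a(\boldsymbol\pi)\ge(1-C/\rho)\,\pi^{-2}\{1-\exp(-\sigma)\}\,Q_j^2 .$$
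We sum over $j$ and use $\sum_jP_j\le1$. By Jensen's inequality and $Q_j\ge2$, it remains to show that the average of the $Q_j$ is at least $\log\{m/(1+S)\}-2$.

Let $h=\lceil m/(1+S)\rceil\le m$, so that $\sigma h\le2$. Each term of $Q_j$ is at least $1/(t+1/2)-\sigma/2$. Keeping the first $\min(j,h)$ terms gives
$$Q_j\ge\log\min(j,h)-1\ge\log h+\log(j/m)-1 .$$
The average of $\log(j/m)$ is at least $-1$, which completes the proof. ∎

Perturbing the subsample's ridge parameter by $O_p(r^{-1/2})$ does not avoid this bound. To first order it adds a multiple of $A_\lambda^{-1}\hat\beta(\lambda)$ to (2.3), and that vector vanishes on the probe coordinates.

We can now state the main result. Let $\mathcal D(p,\kappa,S)$ be the class of data with any number of rows, at most $p$ predictors, condition number of $X^\top X$ at most $\kappa$, and $R^2\le1-\exp(-S)$. Define
$$\Gamma_a^*=\sup_{(X,y)\in\mathcal D(p,\kappa,S)}\ \inf_{\boldsymbol\pi}\ \Gamma_a(\boldsymbol\pi).$$

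**Theorem 3.** *Let $a\in\{1,2\}$, $p\ge3$, $3\le\kappa\le\infty$ and $S>0$.*

1. *Uniformly in all parameters,*
$$\Gamma_a^*\asymp\min\Big\{m_a,\ 1+S\log^2\Big(2+\frac{m_a}{1+S}\Big)\Big\}.$$
2. *For fixed $S$, as $m_a\to\infty$,*
$$\Gamma_a^*=(1+o(1))\,\frac S{\pi^2}\log^2m_a .$$
3. *If the probabilities may depend only on $X$, the optimal worst-case value of $\Gamma_a$ over the same class has order $m_a$, for every $S$.*

*Proof.* **Upper bounds.** Consider data in the class with $S'=\log\{f(\infty)/f(0)\}\le S$. If $S'=0$, then $e(\lambda)=y$ for all $\lambda$, and probabilities approaching $y_i^2/\|y\|^2$ show that $\inf\Gamma_a\le1$. Otherwise apply Theorem 2 with the envelope (2.6). Since $(1+S)/(1+S')\le S/S'$ and $\sqrt{S'}\log(S/S')\le\sqrt S$,
$$\sqrt{\Gamma_a^*}\le1+\sqrt S\left\{4+\frac1\pi\log\Big(1+\frac{3+m_a}{1+S}\Big)\right\}.$$
Together with Theorem 1, this proves all three upper bounds.

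**Lower bounds.** Take $m=\lfloor m_a/(2\log\rho)\rfloor$. The designs of Lemma 2 then meet the constraints on $p$ and $\kappa$. Letting $m_a\to\infty$ and then $\rho\to\infty$ proves part 2.

For part 1, fix a large $\rho$. Two identical rows with opposite responses give $\Gamma_a^*\ge1$, which settles the case $m=0$. Otherwise $m\asymp m_a$. If $S\le m$, Lemma 2 gives $\Gamma_a^*\ge cS\log^2\{2+m_a/(1+S)\}$. If $S>m$, applying the lemma with $m$ in place of $S$ gives $\Gamma_a^*\ge cm$.

For part 3, use part 1 with $S=m_a$. By Theorem 1(1), some admissible design has $T_0\ge cm_a$. Replace each row $x_i$ by two copies of $x_i/\sqrt2$, which changes neither $X^\top X$ nor $T_0$. For each $\boldsymbol\pi$, Theorem 1(2) then supplies a response with $R^2=0$ and $\Gamma_a\ge cm_a$. ∎

The table in the introduction is the case $\kappa=\infty$. Part 1 also shows that the responses cease to help only when $S$ reaches order $m_a$, that is, when the least squares fit is nearly exact.

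## 3 Algorithm

The results above concern the limit law at each fixed $\lambda$. If $\lambda$ is chosen from the subsample, we need one event on which the bounds hold for all $\lambda$ together. A slightly finer grid provides this for the objective criterion. In this section $a=1$ and $S>0$. Fix $\delta\in(0,1/2)$ and put $\ell=S+\log(4p^2/\delta)$.

**Algorithm 1.** *Subsampling before tuning.*

*Step 1.* Compute the envelope (2.6) and its mass $T$. Set $J=\lceil T\ell\rceil$.

*Step 2.* Find the grid with $f(\lambda_j)=F_j=f(0)\exp(jS/J)$. Form the probabilities (2.8) with $\theta=1/2$, and draw $r$ rows.

*Step 3.* Select $\lambda$ by any method and return $\tilde\beta(\lambda)$.

**Theorem 4.** *With probability at least $1-\delta$, simultaneously for all $\lambda>0$ with $r\ge48T\ell\{1+d_1(\lambda)\}$,*
$$L_\lambda(\tilde\beta(\lambda))\le\left\{1+C(1+S\log^2J)\,\frac{d_1(\lambda)+\log(J/\delta)}r\right\}f(\lambda).$$

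For fixed $S$ and $\delta$ we have $J=O(\log^2p)$. The factor multiplying $d_1(\lambda)/r$ is then $O((\log\log p)^2)$, the optimal order in Theorem 3.

*Proof.* We use two standard inequalities for independent centered summands.

- (Tropp, 2012.) If symmetric $p\times p$ matrices $Y_t$ satisfy $\|Y_t\|\le B$ and $\|\sum\mathbb EY_t^2\|\le B$, then $\Pr(\|\sum Y_t\|\ge x)\le2p\exp\{-x^2/(2B+2Bx/3)\}$.
- (From Bousquet, 2002.) If vectors $\xi_t$ satisfy $\|\xi_t\|\le b$ and $\|\sum\mathbb E\xi_t\xi_t^\top\|\le v$, then $\|\sum\xi_t\|\le2\mathbb E\|\sum\xi_t\|+\sqrt{2v\tau}+4b\tau/3$ with probability at least $1-\exp(-\tau)$.

Define
$$N_\lambda=A_\lambda^{-1/2}X^\top(W-I)XA_\lambda^{-1/2},\qquad Z_\lambda(g)=A_\lambda^{-1/2}X^\top(W-I)g .$$
For fixed $g$, both norms are nonincreasing in $\lambda$. If $\|N_\lambda\|\le1/2$, then (2.3) gives
$$L_\lambda(\tilde\beta(\lambda))-f(\lambda)=\|(I+N_\lambda)^{-1}Z_\lambda(e(\lambda))\|^2\le4\|Z_\lambda(e(\lambda))\|^2. \tag{3.1}$$

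**Finitely many events.** Choose levels $\nu_k\ge0$ with $d_1(\nu_k)=\min(2^k,p)$ for $0\le k\le\lceil\log_2p\rceil$. There are at most $\min(p,J)$ levels. Retain those with $r\ge24T\ell d_1(\nu_k)$. For a retained level $\nu$, write $d=d_1(\nu)$ and $B=2Td/r\le1/(12\ell)$.

Since $\pi_i\ge q_i(\nu)/(2T)$, each uncentered summand of $N_\nu$ is positive semidefinite with norm at most $B$. Their means sum to at most $I$. The first inequality gives
$$\|N_\nu\|^2\le3B\ell\le1/4 \tag{3.2}$$
at all retained levels, except with probability $2p^2\exp(-\ell)\le\delta/2$.

Next fix $1\le j\le J$ and put $v=2MF_j/r$. By (2.8), $e_i(\lambda_j)^2/(r\pi_i)\le v$. So $Z_\nu(e(\lambda_j))$ has covariance at most $vA_\nu^{-1/2}X^\top XA_\nu^{-1/2}$, whose norm is at most $v$ and whose trace is $vd$. Its centered summands have norm at most $2\sqrt{vB}$.

Take $\tau=2\log(J/\delta)$. Since $J\le2p\ell$, we have $\tau\le4\ell$ and thus $B\tau\le1$. The second inequality gives
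$$\|Z_\nu(e(\lambda_j))\|^2\le CMF_j(d+\tau)/r \tag{3.3}$$
for all retained levels and all $j$, except with probability $J^2\exp(-\tau)\le\delta/2$.

**All values of $\lambda$.** Assume (3.2) and (3.3). Given $\lambda$ as in the theorem, let $\nu$ be the largest level not exceeding $\lambda$. Then $d=d_1(\nu)\le1+2d_1(\lambda)$, so this level is retained and (3.1) applies.

Choose $j$ with $\lambda_{j-1}<\lambda\le\lambda_j$, and put $\Delta=\hat\beta(\lambda_j)-\hat\beta(\lambda)$. Then $e(\lambda)=e(\lambda_j)+X\Delta$. Because $S\le J$, we have $F_j\le3f(\lambda)$ and
$$\|A_\lambda^{1/2}\Delta\|^2=L_\lambda(\hat\beta(\lambda_j))-f(\lambda)\le F_j-f(\lambda)\le2Sf(\lambda)/J .$$
By (3.2) and $J\ge T\ell$,
$$\|Z_\lambda(X\Delta)\|^2\le\|N_\nu\|^2\,\|A_\lambda^{1/2}\Delta\|^2\le12Sd\,f(\lambda)/r .$$
Insert this and (3.3) into (3.1). Lemma 1 gives $M\le C(1+S\log^2J)$, which finishes the proof. ∎

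Computing (2.8) exactly requires a singular value decomposition, at the same $O(np^2)$ cost as exact ridge leverage scores. For the order of $\Gamma_1$ at fixed $S$, a pilot sketch suffices. Suppose its objective satisfies $L_\lambda\le\check L_\lambda\le(1+1/J)L_\lambda$ for all $\beta$ and $\lambda$, where now $J=\lceil4(4+m_1)\rceil$. We mark quantities computed from the sketch with a check.

For the envelope, let $(\check s_k,\check v_k)$ be the eigenpairs of the sketched Gram matrix. Since $A_\lambda^{-1}\preceq2\check A_\lambda^{-1}$ and $\check d_1\le2d_1$, we may take
$$\bar q_i=4\sum_k\frac{(x_i^\top\check v_k)^2}{\check s_k}\sup_\lambda\check w_k(\lambda).$$
Its mass is at most $J$ by Theorem 1(3) applied to the sketch, because $\|X\check v_k\|^2\le\check s_k$. Each entry is the squared norm of a fixed matrix times $x_i$, so it can be approximated by random projection, as leverage scores are.

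For the residuals, use the geometric grid $F_j=\check f(\lambda_j)$ and replace $e(\lambda_j)$ by $\check e_j=y-X\check\beta(\lambda_j)$. We have $\|\check e_j-e(\lambda_j)\|^2\le f(\lambda_j)/J$, with no error at $j=J$, so $\sqrt M$ grows by at most $1$. For $\lambda\in[\lambda_j,\lambda_{j+1}]$, we have $F_j\le2f(\lambda)$, and (2.2) gives $\|e(\lambda)-\check e_j\|^2\le2(S+3)f(\lambda)/J$. Inequality (2.9) with $\theta=1/2$ then yields
$$\Gamma_1\le4(2+G\sqrt S)^2+4(S+3)\le C(1+S\log^2J).$$
The residuals take $J=O(\log p)$ matrix–vector products with $X$, and no full-sample fit is needed.
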